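# Non-Parametric Identification and Estimation of Multi-Factor Copula Models using Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian model with two or more factors can be rotated, and existing proxy methods for factor copulas require a single factor or a known grouping of the variables. This paper shows that neither is needed. In the general $p$-factor copula model with unknown margins, strong factors and unknown smooth positive linking densities, the factors can be recovered from ranks up to a list of $p!$ candidates. Under a non-commutation condition they are recovered uniquely, up to relabeling. With $n$ observations of $d$ variables and smoothness $\beta$, every linking copula in every layer can then be estimated at the rate $n^{-\beta/(2\beta+2)}+\sqrt{\ln n/d}$. The exponent does not depend on $p$, and no monotonicity is assumed. For large $d$ the rate is optimal even among estimators that observe the factors. For Gumbel, BB1 and Student's $t$ links, whose densities are unbounded, we prove that almost every model with more than $4p$ variables admits no smooth rotation, linear or nonlinear.

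## 1 Introduction

The $p$-factor copula model of Krupskii and Joe (2013) explains the dependence among many variables through $p$ independent latent factors. Each variable is joined to the first factor by a bivariate linking copula, to the second by another copula given the first, and so on. Gaussian links give classical factor analysis, while other choices allow asymmetry and tail dependence.

Linking copulas are hard to choose because one of their arguments is never observed. Krupskii and Joe (2022) replaced the factors by proxies in one-factor and oblique models, and Fan and Joe (2024) extended the approach to bi-factor models. Both work with parametric families. For simplified vines without latent variables, Nagler and Czado (2016) showed that non-parametric estimation is possible at the bivariate rate. Ghanbari, Krupskiy, Tafakori and Wang (2025) combined the two ideas. For one factor and stochastically increasing links, they give the pointwise rate $n^{-\beta/(2\beta+2)}+\sqrt{\ln n/d}$, and they leave the $p$-factor case open. The restriction matters in their own data, where the Health Care sample is shortened because the full sample shows two factors.

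For $p\ge2$ it is not clear that there is anything to estimate. Gaussian factors are determined only up to rotation. With unspecified links, any measure-preserving map of the latent cube is a potential rotation, which is the obstacle familiar from nonlinear independent component analysis (Hyvärinen and Pajunen, 1999). The asymptotic identification results of Douglas (2001) and He (2023) concern a single monotone trait. The closest result known to us for several factors is that of Lachapelle et al. (2023). They identify the latent coordinates of a noiseless additive map under a nonlinearity condition, without rates.

We show that the vine structure itself removes the rotations. The conditional distribution of a variable given the factors is a composition of $p$ maps, each controlled by one factor. Such a composition is determined by its values on $p$ edges of the latent cube, and a change of factors that is smooth up to the boundary must send edges to edges. Few observations fall near an edge when $p$ is large, so the main work is to make this argument quantitative without a curse of dimensionality.

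Several tools are borrowed. Bounded supports are used to identify linear mixtures by Cruces (2010). We also use a local form of marginal integration (Linton and Nielsen, 1995), the minimum distance method of Yatracos (1985), and a dimension count of Sontag (2002).

Section 2 presents the model, the estimator and the main theorems. Section 3 treats standard parametric families, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

We use variables $X_1,\dots,X_d$ to construct proxies, and estimate the linking copulas of a further set $\mathcal T$ of $K$ target variables. All margins are continuous and unknown, and $U_j$ denotes $X_j$ on the uniform scale. We observe $n\ge2$ independent copies, indexed by $i$.

### 2.1 Multi-factor copula models

Let $V$ be uniform on $Q=[0,1]^p$. Write $c_{jk}$ for the copula density linking variable $j$ to factor $k$, and $h_{jk}^t(u)=\int_0^u c_{jk}(x,t)\,dx$. The $U_j$ are independent given $V=v$, with distribution functions

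$$F_j(v)=h_{jp}^{v_p}\circ\cdots\circ h_{j1}^{v_1}.\tag{1}$$

Superscripts such as $<k$ or $\ge k$ restrict this composition to the indicated layers. The conditional density of $U_j$ and the copula density of the targets are

$$f_j(u,v)=\prod_{k=1}^p c_{jk}\big(F_j^{<k}(v)(u),v_k\big),\qquad c_{\mathcal T}(\boldsymbol u)=\int_Q\prod_{j\in\mathcal T}f_j(u_j,v)\,dv.\tag{2}$$

Put $F(v)=(F_j(v))_{j\le d}$ and $H_k(t)=(h^t_{jk})_{j\le d}$. Products and inverses of such vectors refer to componentwise composition. Let $e_1,\dots,e_p$ be the coordinate vectors. Then

$$F(v)=A_p(v_p)\cdots A_1(v_1)F(0),\qquad A_k(t):=F(te_k)F(0)^{-1}.\tag{3}$$

Indeed, $A_k(t)=B_kH_k(t)B_{k-1}^{-1}$ with $B_k=F^{>k}(0)$, so the product telescopes.

Two factors are *disjoint* if every variable, including the targets, has an independence link to at least one of them. The group factors of a bi-factor model are an example. A *reflection* replaces some factors $V_k$ by $1-V_k$. A *relabeling* combines a reflection with a permutation that keeps the order of every non-disjoint pair. When the links are reflected and permuted accordingly, a relabeling changes no conditional distribution.

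For vectors of functions on $[0,1]$, set

$$\langle g,g'\rangle=\frac1d\sum_{j\le d}\int g_jg_j',\qquad \|g\|_2^2=\langle g,g\rangle,\qquad\|g\|_1=\frac1d\sum_{j\le d}\int|g_j|.$$

Fix an integer $\beta\ge2$ and constants $L\ge2$, $\kappa>0$. Let $\mathcal C$ be the set of copula densities on $[0,1]^2$ that are at least $1/L$ and have continuous partial derivatives of orders $0,\dots,\beta$ bounded by $L$. We call the factors *strong* if

$$\|F(v)-F(w)\|_2\ge\kappa|v-w|\qquad\text{for all }v,w\in Q.\tag{4}$$

Throughout, $C$ denotes constants that depend only on $p,\beta,L,\kappa$.

### 2.2 Proposed non-parametric estimator

The estimator has four steps.

- **Ranks.** Let $\hat U_{ij}$ be the rank of $X_{ij}$ in its column, divided by $n$. Let $Y_i$ be the vector of functions $u\mapsto 1\{\hat U_{ij}\le u\}$, $j\le d$.

- **Proxies for the factors.** Let $\mathcal L$ be the set of 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. Let $\Phi$ consist of the functions $\phi(u,w)=a(h_p^{w_p}\circ\cdots\circ h_1^{w_1}(u))$, where $a\in\mathcal L$ and the $h_k$ come from densities in $\mathcal C$. Put $\eta(m)=\sqrt{\ln n}\,(m^{-1/2}+d^{-1/2})$, and write $\operatorname{av}_S$ for an average over $i\in S$.

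  A *solution* consists of links $\tilde c_{jk}\in\mathcal C$, $j\le d$, satisfying (4), and points $\tilde v_1,\dots,\tilde v_n\in Q$, such that the following hold.

  **P1.** For every axis-parallel box $B\subset Q$,
  $$\Big|\tfrac1n\#\{i:\tilde v_i\in B\}-|B|\Big|\le C_0\Big(\sqrt{|B|\ln n/n}+\ln n/n\Big).$$

  **P2.** For every non-empty $S\subset\{1,\dots,n\}$ and all points $w_i\in Q$, $i\in S$,
  $$\frac1d\sum_{j\le d}\sup_{\phi\in\Phi}\Big|\operatorname{av}_S\Big\{\phi(\hat U_{ij},w_i)-\int\phi(u,w_i)\tilde f_j(u,\tilde v_i)\,du\Big\}\Big|\le C_0\eta(|S|).$$

  **P3.** For all $i\ne i'$, $\ |\langle Y_i-\tilde F(\tilde v_i),Y_{i'}\rangle|\le C_0\eta(n)$.

  The proxies $\hat V_i$ are the points of any solution, or zero if there is none.

- **Linking copula densities.** Let $s=\frac12n^{-1/(2\beta+2)}$. Take a $C^1$ kernel $\mathcal K$ supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Set $\mathcal K_s(x,u)=s^{-1}\mathcal K(\pm(u-x)/s)$, with the plus sign exactly when $x\le1/2$.

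  Let $\mathcal N\subset\mathcal C$ be a smallest $s^\beta$-net in the supremum norm. For $\theta\in\mathcal N^p$, let $f_\theta$ be the conditional density in (2), and let $\mathcal G$ be the set of functions $\operatorname{sign}(f_\theta-f_{\theta'})$. For $j\in\mathcal T$, define $(\hat c_{j1},\dots,\hat c_{jp})$ as a minimizer over $\mathcal N^p$ of
  $$\Lambda_j(\theta)=\max_{g\in\mathcal G}\Big|\frac1n\sum_{i}\int_0^1 g(x,\hat V_i)\big\{\mathcal K_s(x,\hat U_{ij})-f_\theta(x,\hat V_i)\big\}dx\Big|.$$

- **Factor copula density.** Substitute the estimated links into (2) to obtain $\hat c_{\mathcal T}$.

### 2.3 Asymptotic properties

**Assumption 2.1.**

(a) All linking densities belong to $\mathcal C$.

(b) The factors are strong in the sense of (4).

(c) For every pair $k<l$ of non-disjoint factors, $\|A_l(1)A_k(1)-A_k(1)A_l(1)\|_2\ge\kappa$.

**Remark 2.1.** Condition (b) is the analogue of a pervasive loading matrix of full rank. Condition (c) is empty for $p=1$, and the estimator does not need to know which factors are disjoint. Deleting a sufficiently small fraction of the variables preserves (b) and (c) with $\kappa/2$. The targets may therefore be any $K\le d/C$ variables of a given data set.

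**Proposition 2.1.** *Under (a) and (b), there is a constant $C_0=C_0(p,\beta,L)$ such that the true links and the true factors $V_1,\dots,V_n\in Q$ form a solution with probability at least $1-C/n$.*

We fix this $C_0$. The main result says that all other solutions are close to the true one. Put

$$\epsilon=\Big(\frac{\ln n}{n}\Big)^{\beta/(2\beta+1)}+\sqrt{\frac{\ln n}{d}}.$$

**Theorem 2.1.** *Under Assumption 2.1, with probability at least $1-C/n$, a solution exists and every solution satisfies*

$$\max_{i\le n}|\tilde v_i-\pi V_i|\le C\epsilon\tag{5}$$

*for some relabeling $\pi$. Under (a) and (b) alone, one can select from the data at most $p!$ solutions, one of which satisfies (5) with probability at least $1-C/n$.*

**Theorem 2.2.** *Under Assumption 2.1, let $c^\pi_{jk}$ be the true links after the relabeling that minimizes $\max_i|\hat V_i-\pi V_i|$. For every $j\in\mathcal T$,*

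$$E\sum_{k=1}^p\|\hat c_{jk}-c^\pi_{jk}\|_{L^1}+\frac1K\,E\|\hat c_{\mathcal T}-c_{\mathcal T}\|_{L^1}\le C\Big(n^{-\beta/(2\beta+2)}+\sqrt{\frac{\ln n}{d}}\Big).$$

*Conversely, every estimator of the links of a target variable has worst-case $L^1$ risk at least $n^{-\beta/(2\beta+2)}/C$. This holds even if the factors are observed and the loss is minimized over all permutations and reflections. The rate for the links is therefore minimax optimal when $d\ge n^{\beta/(\beta+1)}\ln n$.*

Taking $n=d^2$ and using the triangle inequality gives a statement about identification.

**Corollary 2.1.** *Suppose that two models satisfy Assumption 2.1 with $d\ge2$ and give the same copula for the observed variables. Then the links of each target variable agree, up to permutation and reflection, within $C\sqrt{\ln d/d}$ in $L^1$.*

**Remark 2.2.** Without (c), the number $p!$ cannot be reduced. Let $X_j$ be a linear combination of the factors, with coefficients $\alpha_{jk}$, plus logistic noise. Let $G_{jk}$ be the distribution function of $X_j$ with its first $k$ terms removed. Then (1) holds with $h_{jk}^t(u)=G_{jk}(G_{j,k-1}^{-1}(u)-\alpha_{jk}t)$. These links satisfy (a), because shifts act on the logistic probability scale as Möbius maps of $[0,1]$. The same construction works for every ordering of the factors.

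**Remark 2.3.** The method also determines $p$. For any fixed $p'\neq p$, there is no $p'$-factor solution on the event of Proposition 2.1 once $\epsilon$ is small. Otherwise, Step 2 of the proof of Theorem 2.1 would give a bi-Lipschitz bijection between cubes of different dimensions.

## 3 Study of parametric families

### 3.1 Frank linking copulas

Assumption 2.1 requires no zero pattern in the parameters. We illustrate this with parameters drawn from a super-population, as in Fan and Joe (2024).

**Proposition 3.1.** *Let all links be Frank copulas. Suppose that the parameter vectors $\theta_j\in\mathbb R^p$ are bounded and that their empirical distribution converges weakly to a law with a density. Then, for every $\beta$, Assumption 2.1 holds with some $L,\kappa$ for all large $d$.*

### 3.2 Tail-dependent linking copulas

Condition (a) excludes Gaussian links, which can be rotated, but it also excludes the usual tail-dependent families. A different argument rules out rotations for those families.

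A *rotation* of a model is a measure-preserving $C^1$ diffeomorphism $\psi$ of $(0,1)^p$ such that (1) also holds with the factors $\psi(V)$ and some new links. The new links may be any copulas with positive densities and $C^1$ functions $h^t(u)$ on the open square.

**Theorem 3.1.** *In each layer, let the links belong to one of the following families: Gumbel, reflected Gumbel, BB1, or Student's $t$ with both parameters free. If $d>4p$, then for Lebesgue-almost every choice of the parameters, every rotation is a permutation of the coordinates combined with a reflection.*

## 4 Discussion

The linking copulas of a smooth multi-factor model can be estimated without parametric families, monotonicity or a known loading pattern. With enough variables, not observing the factors costs nothing in the rate, whatever their number.

Three questions remain.

- The proxies solve a system of exponentially many inequalities and use $\beta$, $L$ and $\kappa$. We do not provide a fast or adaptive algorithm.
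- Theorem 3.1 excludes smooth changes of the factors but gives no estimator. Rates for unbounded linking densities with $p\ge2$ are not obtained here.
- We do not claim that the term $\sqrt{\ln n/d}$ is optimal.

## 5 Appendix

### 5.1 Preliminaries and proof of Proposition 2.1

We need a third, weaker norm,

$$\|g\|_*=\frac1d\sum_{j\le d}\sup_{a\in\mathcal L}\int ag_j .$$

We have $\|g\|_*\le\|g\|_1\le\|g\|_2$, and $\|g\|_2^2\le\|g\|_1$ if all $|g_j|\le1$.

Consider compositions of a bounded number of maps $h^t$ from $\mathcal C$ and their inverses. They are bijections of $[0,1]$ with $u$-derivative at least $1/C$, and their first and second derivatives in all arguments are bounded by $C$. On such maps, *composition and inversion are Lipschitz in each of the three norms*. To see this, write

$$\tilde B\tilde A-BA=m\cdot(\tilde A-A)+(\tilde B-B)\circ A,\qquad \tilde A^{-1}-A^{-1}=(\tilde A^{-1}A-\tilde A^{-1}\tilde A)\circ A^{-1},$$

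where $m=\int_0^1\tilde B'(A+x(\tilde A-A))\,dx$ is bounded and Lipschitz. Multiplication by $m$ and the changes of variable are bounded operations in each norm.

In the supremum norm, $\mathcal C$ and $\mathcal L$ have $\delta$-entropy at most $C\delta^{-2/\beta}$ and $C/\delta$, respectively (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\Phi$ has entropy at most $C/\delta$. By Hoeffding's inequality and Dudley's entropy bound, the supremum over $\Phi$ of a centered average of $m$ independent terms has mean at most $Cm^{-1/2}$.

**Proof of Proposition 2.1.** For P1, apply Bernstein's inequality to the boxes with corners on the grid of mesh $1/n$, and approximate any other box from inside and outside.

Let $\mu_j=\max_i|\hat U_{ij}-U_{ij}|$. The Dvoretzky–Kiefer–Wolfowitz inequality $P(\mu_j>t)\le2e^{-2nt^2}$ gives $Ee^{n\mu_j^2}\le3$. By Jensen's inequality, the average $\bar\mu$ over $j\le d$ obeys the same moment bound. Thus $\bar\mu\le\sqrt{\ln n/n}$ with probability at least $1-3/n$. Replacing $\hat U$ by $U$ changes the left sides of P2 and P3 by at most $C\bar\mu$. For P3 this uses $\int_0^1 1\{x\le u\}1\{y\le u\}\,du=1-\max(x,y)$.

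Make this replacement and condition on the factors, so that all $U_{ij}$ are independent. Fix $S$ with $|S|=m$, and fix the $w_i$. The left side of P2 has mean at most $Cm^{-1/2}$, and changing one $U_{ij}$ changes it by at most $2/(md)$. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $e^{-mdt^2/2}$.

There are at most $n^m(n+1)^{pm}$ choices of $S$ and of grid points $w_i$, and rounding the $w_i$ costs $C/n$. A union bound with $t=C\sqrt{\ln n/d}$ proves P2. The inner product in P3 is an average of $d$ independent, centered, bounded terms, so Hoeffding's inequality proves P3. $\square$

If $C_0$ is doubled, a fixed countable dense set of candidates contains a solution on this event. The proxies can therefore be chosen measurably.

We add one property to the event. Let $b$ be a power of $1/2$ within a factor two of $(\ln n/n)^{1/(2\beta+1)}$, and divide $[0,1]$ into *$b$-intervals* of length $b$. For such an interval $J$, let $S=\{i:V_{ik}\in J\}$. Given $S$, the points $V_i$, $i\in S$, are independent and uniform on a slab. Since $\int_0^1h^t(u)\,dt=u$ for every copula, the same entropy and concentration bounds give

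$$\sup\Big|\operatorname{av}_S\,h_p^{V_{ip}}\circ\cdots\circ h_k^{V_{ik}}(u)-\frac1b\int_Jh_k^t(u)\,dt\Big|\le C\sqrt{\frac{\ln n}{|S|}},\tag{6}$$

where the supremum is over $u$ and all links in $\mathcal C$. With probability at least $1-C/n$, this holds for every $k$, every $J$ with $S$ non-empty, and every ordering of the coordinates. Call the combined event $\mathcal E$.

### 5.2 Proof of Theorem 2.1

The argument is deterministic on $\mathcal E$. Suppose that no constant works in (5). Then there is a sequence of models, samples in $\mathcal E$ and solutions along which

$$\epsilon^{-1}\min_\pi\max_i|\tilde v_i-\pi V_i|\to\infty .$$

Since $Q$ is bounded, $\epsilon\to0$. All limits below are along this sequence or a subsequence, and are uniform in $i$ and in the points of $Q$. Put $r_i=\tilde F(\tilde v_i)-F(V_i)$.

**Step 1: consequences of the constraints.** Subtract P2 for the truth from P2 for the solution. Take $w_i=V_i$ and $\phi(u,w)=a(F_j^{<k}(w)(u))$, which lies in $\Phi$ because $\mathcal C$ contains the independence density. Integration by parts and maximization over $a$ give

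$$\big\|\operatorname{av}_S\,r_i\circ F^{<k}(V_i)^{-1}\big\|_1\le2C_0\eta(|S|).\tag{7}$$

For $k=1$ this bounds $\|\operatorname{av}_Sr_i\|_1$. In the same way, P2 for the truth gives $\|\operatorname{av}_S(Y_i-F(V_i))\|_1\le C_0\eta(|S|)$.

By P3, $|\langle r_i,Y_{i'}\rangle|\le2C_0\eta(n)$ for $i'\ne i$. Fix $\lambda\in(0,1)$ and average over those $i'\neq i$ for which $V_{i'}$ lies in a subcube of side $\lambda$ containing $w$. By P1 there are eventually at least $n\lambda^p/3$ of them. Since the components of $r_i$ are bounded by one,

$$|\langle r_i,F(w)\rangle|\le C\lambda\|r_i\|_1+C_\lambda\epsilon.\tag{8}$$

**Step 2: the two cubes have the same faces.** Divide $Q$ into cubes of side $\lambda$. By P1, for each cube $B$ there is a cube $B'$ such that $\{i:V_i\in B,\ \tilde v_i\in B'\}$ has at least $n\lambda^{2p}/2$ elements. By (7),

$$\|F(v)-\tilde F(w)\|_1\le C\lambda+o(1)\qquad(v\in B,\ w\in B').$$

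The roles of the two models can be exchanged, and $\lambda$ is arbitrarily small. Hence the Hausdorff distance between $F(Q)$ and $\tilde F(Q)$ in $\|\cdot\|_2$ tends to zero.

Send each $v$ to a point $w$ minimizing $\|F(v)-\tilde F(w)\|_2$. By (4), these maps are uniformly bi-Lipschitz up to an additive $o(1)$, and their ranges are $o(1)$-dense. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a bi-Lipschitz bijection $\psi:Q\to Q$.

Choose $w_i$ with $\|\tilde F(\tilde v_i)-F(w_i)\|_2=o(1)$. Then (8) gives

$$\|r_i\|_2^2=\langle r_i,F(w_i)-F(V_i)\rangle+o(1)=o(1).$$

Consequently

$$\|\tilde F(\psi(v))-F(v)\|_2=o(1),\qquad\tilde v_i=\psi(V_i)+o(1).\tag{9}$$

Since $F$ and $\tilde F$ have bounded second derivatives, (9) implies

$$\Big\|\tilde F\Big(\frac{\psi(v)+\psi(w)}2\Big)-\tilde F\Big(\psi\Big(\frac{v+w}2\Big)\Big)\Big\|_2\le C|v-w|^2+o(1).$$

By (4), $|\psi(v)+\psi(w)-2\psi((v+w)/2)|\le C|v-w|^2$. Mollifications of $\psi$ therefore have uniformly bounded second derivatives, and $\psi$ has a Lipschitz derivative on the closed cube. The same holds for $\psi^{-1}$.

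It follows that $\psi'(v)$ is invertible and maps the tangent cone of $Q$ at $v$ onto the tangent cone at $\psi(v)$. The largest subspace in this cone has the dimension of the open face containing $v$. Hence $\psi$ permutes the open faces of each dimension. In particular, it preserves the graph of vertices and edges, so it agrees on the vertices with a symmetry of the cube.

**Step 3: consistency.** Reflect the solution so that $\psi(0)=0$. There are then a permutation $\sigma$ and increasing homeomorphisms $\gamma_k$ of $[0,1]$ with

$$\psi(te_k)=\gamma_k(t)e_{\sigma(k)},\qquad\psi(e_k+e_l)=e_{\sigma(k)}+e_{\sigma(l)}\quad(k\ne l).$$

By (9), $\tilde A_{\sigma(k)}(\gamma_k(t))=A_k(t)+o(1)$ in $\|\cdot\|_2$. Suppose that $k<l$ and $\sigma(k)>\sigma(l)$. Apply (9) at $e_k+e_l$ and use (3) for both models:

$$A_l(1)A_k(1)=\tilde A_{\sigma(k)}(1)\tilde A_{\sigma(l)}(1)+o(1)=A_k(1)A_l(1)+o(1).$$

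By (c), the factors $k$ and $l$ are eventually disjoint. Thus $\sigma$ is a relabeling of the true model, and after applying it we may assume that $\sigma$ is the identity. This is the only use of (c).

Now (3) gives $\tilde F(\gamma_1(v_1),\dots,\gamma_p(v_p))=F(v)+o(1)$, so $\psi(v)=(\gamma_k(v_k))_k$ by (4). By P1 and (9), each $\gamma_k$ preserves the uniform law and is therefore the identity. With $\rho=\max_i|\tilde v_i-V_i|$, we have

$$\rho\to0,\qquad\epsilon=o(\rho),\qquad b^\beta=o(\rho).$$

The remaining steps show that $\rho=o(\rho)$, a contradiction.

**Step 4: the links differ by $O(\rho)$.** Put $\delta_k(t)=\tilde H_k(t)-H_k(t)$ and $\Delta_k=\sup_t\|\delta_k(t)\|_1\le1$. The $\beta$-th derivative of $\delta_k$ is bounded by $2L$. Apply the Landau–Kolmogorov inequality to $t\mapsto\langle\delta_k(t),g\rangle$, with all $|g_j|\le1$, to obtain

$$\|\delta_k(t)-\delta_k(t')\|_1\le C\Delta_k^{1-1/\beta}|t-t'|.\tag{10}$$

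We prove $\Delta_k=O(\rho)$ by induction on $k$. If it holds for the earlier layers, then $\|\tilde F^{<k}(v)-F^{<k}(v)\|_1=O(\rho)$. Hence, in $\|\cdot\|_1$,

$$r_i\circ F^{<k}(V_i)^{-1}=\tilde F^{\ge k}(V_i)-F^{\ge k}(V_i)+O(\rho).$$

Average over $S=\{i:V_{ik}\in J\}$ for a $b$-interval $J$. Here $|S|\ge nb/2$, so $\eta(|S|)\le C\epsilon$. From (6) and (7), $\|b^{-1}\int_J\delta_k\|_1=O(\rho)$. With (10), this gives

$$\Delta_k\le C\rho+Cb\Delta_k^{1-1/\beta},$$

and so $\Delta_k\le C(\rho+b^\beta)=O(\rho)$. In particular, $\|r_i\|_1=O(\rho)$.

**Step 5: linearization.** Replacing one layer at a time gives the exact formula

$$D(v):=\tilde F(v)-F(v)=\sum_kT_k(v)\delta_k(v_k),\qquad (T_k(v)g)_j=m_{jk}(\cdot,v)\cdot\big(g_j\circ F_j^{<k}(v)\big).$$

Here $m_{jk}$ is an averaged derivative of $\tilde F_j^{>k}(v)$, as in Section 5.1, so it is bounded and Lipschitz in $(u,v)$. For $a\in\mathcal L$,

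$$\int a\,(T_k(v)g)_j=\int g_j\cdot\Big(\frac{a\,m_{jk}(\cdot,v)}{\partial_uF_j^{<k}(v)}\circ F_j^{<k}(v)^{-1}\Big).$$

The multiplier of $g_j$ is bounded and Lipschitz in $v$, uniformly in $a$. Therefore

$$\|T_k(v)g\|_1\le C\|g\|_1,\qquad\|T_k(v)g-T_k(w)g\|_*\le C|v-w|\,\|g\|_1 .$$

The second bound is the reason for using the weak norm.

Let $F'(v)$ be the derivative in $v$, and let $\Gamma(v)$ be the Gram matrix of $\partial_1F(v),\dots,\partial_pF(v)$. By (4), its eigenvalues are at least $\kappa^2$. Define

$$\Pi(v)g=\Gamma(v)^{-1}\big(\langle g,\partial_lF(v)\rangle\big)_{l\le p}.$$

Then $\Pi(v)F'(v)$ is the identity of $\mathbb R^p$. Also $|\Pi(v)g|\le C\|g\|_*$ and $|\Pi(v)g-\Pi(w)g|\le C|v-w|\|g\|_1$. Set

$$\xi(v)=-\Pi(v)D(v),\qquad R(v)=D(v)+F'(v)\xi(v).$$

From now on, vectors of functions are measured in $\|\cdot\|_*$. Each $Z\in\{D,\xi,R\}$ has the form

$$Z(v)=\sum_kM_k(v)\delta_k(v_k),\tag{11}$$

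where the linear maps $M_k(v)$, with $\|\cdot\|_1$ on their domain, are bounded and Lipschitz in $v$. By Step 4, $Z=O(\rho)$, and $Z$ has Lipschitz constant $O(\rho^{1-1/\beta})=o(1)$. It follows that

$$r_i=D(\tilde v_i)+F(\tilde v_i)-F(V_i)=D(V_i)+F'(V_i)(\tilde v_i-V_i)+o(\rho).$$

Since $\lambda$ is arbitrary in (8), $\langle r_i,F(w)\rangle=o(\rho)$. A difference quotient with fixed step $\lambda$ then gives $|\langle r_i,\partial_lF(w)\rangle|\le C\lambda\rho+o(\rho)$. Hence $\Pi(V_i)r_i=o(\rho)$. Applying $\Pi(V_i)$ to the last display yields

$$\tilde v_i-V_i=\xi(V_i)+o(\rho),\qquad r_i=R(V_i)+o(\rho).\tag{12}$$

**Step 6: from the sample to the whole cube.** We claim that

$$R=o(\rho)\ \text{ on }Q,\qquad\xi_l=o(\rho)\ \text{ on the facets }\{v_l=0\}\text{ and }\{v_l=1\}.\tag{13}$$

Let $W$ be $Q$ or a facet, and let $q=\dim W$. Fix a power $\tau$ of $1/2$ and divide $W$ into *cells*, which are cubes of side $\tau$. A *strip* is either a cell or the part of a cell where one free coordinate lies in a given $b$-interval. Call a quantity *negligible* if its norm is at most $C\tau\rho+o(\rho)$, with $C$ independent of $\tau$.

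On a cell, modify (11) by evaluating $M_k$ at the center and replacing each free $v_k$ by the midpoint of its $b$-interval. Call the result $Z^\circ$. It is a sum of step functions of single coordinates, each of size $O(\rho)$. The difference $Z-Z^\circ$ is at most $C\tau\rho+Cb\rho^{1-1/\beta}$, which is negligible because $b^\beta=o(\rho)$.

By additivity, $Z^\circ(v)$ equals the sum of the means of $Z^\circ$ over the $q$ thin strips through $v$, minus $q-1$ times its mean over the cell. As $\tau$ is arbitrary, it suffices to show that all strip means of $Z^\circ$ are negligible.

These means can be read off from sample points. For $W=Q$, use the points $V_i$. For a facet, use the projections of those $V_i$ that lie within distance $b^\beta$ of it, or use the same construction with the $\tilde v_i$. Restricting one more coordinate of a strip to a $b$-interval corresponds to a box in $Q$ of volume at least $\tau^pb^{\beta+2}$. Since

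$$nb^{\beta+2}/\ln n\asymp b^{1-\beta}\to\infty,$$

P1 shows that each such box $B$, and each box corresponding to a strip, contains $(1+o(1))n|B|$ points. Treating the summands of $Z^\circ$ separately, we conclude that the sample average of $Z$ over a strip differs negligibly from the strip mean of $Z^\circ$.

For $W=Q$ and $Z=R$, a strip contains at least $\tau^pnb/2$ points. Its sample average is $o(\rho)$ by (7) and (12). This proves the first part of (13).

Now let $W=\{v_l=0\}$ and $Z=\xi_l$. If $V_{il}\le b^\beta$, then $\tilde v_{il}-V_{il}\ge-b^\beta$. By (12) and the Lipschitz bound, $\xi_l\ge-o(\rho)$ at the projection of $V_i$. If $\tilde v_{il}\le b^\beta$, then $\tilde v_{il}-V_{il}\le b^\beta$, and likewise $\xi_l\le o(\rho)$ at the projection of $\tilde v_i$. The first sample bounds each strip mean from below and the second bounds it from above, so the mean is negligible. The facet $\{v_l=1\}$ is symmetric, and (13) follows.

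**Step 7: the edges determine the rest.** Put $\zeta_k(t)=\xi_k(te_k)$. By (13), the other coordinates of $\xi(te_k)$ are $o(\rho)$, as are $\zeta_k(0)$ and $\zeta_k(1)$. The maps $t\mapsto t\pm\zeta_k(t)$ are eventually increasing. Thus $t-\zeta_k(t)$ is within $o(\rho)$ of its projection $\bar\gamma_k(t)$ onto $[0,1]$. Since $D=R-F'\xi$,

$$\tilde F(te_k)=F(\bar\gamma_k(t)e_k)+o(\rho),\qquad\tilde F(0)=F(0)+o(\rho).$$

Composition and inversion are Lipschitz in $\|\cdot\|_*$, so (3) extends this to the whole cube:

$$\tilde F(v)=F\big(\bar\gamma_1(v_1),\dots,\bar\gamma_p(v_p)\big)+o(\rho).$$

Hence $D(v)=-F'(v)(\zeta_k(v_k))_k+o(\rho)$, and so $\xi_k(v)=\zeta_k(v_k)+o(\rho)$. By (12),

$$\tilde v_{ik}=V_{ik}+\zeta_k(V_{ik})+o(\rho).$$

Sorting is a contraction in the maximum norm, and $t+\zeta_k(t)$ is increasing. The same relation therefore holds between the order statistics of the two $k$-th coordinates. By P1, both $m$-th order statistics equal $m/n+O(\sqrt{\ln n/n})=m/n+o(\rho)$. Thus $\zeta_k(V_{ik})=o(\rho)$ for all $i$ and $k$, which gives $\rho=o(\rho)$. This contradiction proves (5).

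**The list.** Define the distance between two solutions as $\min_\pi\max_z\|\tilde F^{(1)}(z)-\tilde F^{(2)}(\pi z)\|_2$, over reflections $\pi$ and vertices $z$. Select solutions one at a time, each at distance more than $\kappa/4$ from the previous ones. Stop when none remains or $p!$ have been selected.

By Step 2, once $\epsilon$ is below a fixed threshold, every solution matches the truth within $\kappa/8$ on the vertices after some symmetry of the cube. There are $p!$ symmetries modulo reflections, so among any $p!+1$ solutions two are within distance $\kappa/4$. The truth is a solution, and hence it is within $\kappa/4$ of a selected one. For such a solution, (4) forces the symmetry to be a reflection. Then $\sigma$ is the identity in Step 3, and the proof goes through without (c). If $\epsilon$ is above the threshold, (5) is trivial. $\square$

### 5.3 Proof of Theorem 2.2

**Upper bound.** Let $\rho=\max_i|\hat V_i-\pi V_i|$. By Theorem 2.1, $E\rho\le C\epsilon$. Both $\pi$ and the proxies depend only on the factors and the first $d$ variables. Fix $j\in\mathcal T$, let $f$ be its conditional density after relabeling, and choose $\theta^*\in\mathcal N^p$ with $\|f_{\theta^*}-f\|_\infty\le Cs^\beta$. Note that $\ln|\mathcal G|\le Cs^{-2}$ and $1/(s\sqrt n)\le Cs^\beta$.

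For $g\in\mathcal G$, the function $u\mapsto\int g(x,\hat V_i)\mathcal K_s(x,u)\,dx$ is bounded by $C$ and has Lipschitz constant at most $C/s$. Replacing $\hat U_{ij}$ by $U_{ij}$ therefore changes $\Lambda_j$ by at most $C\mu_j/s$, whose mean is at most $Cs^\beta$.

Given the factors and the first $d$ variables, the $U_{ij}$ are independent with densities $f(\cdot,\pi V_i)$. By Hoeffding's maximal inequality, replacing $\mathcal K_s(x,U_{ij})$ by its conditional mean costs at most $Cs^\beta$ in expectation. That mean is

$$f(x,\pi V_i)+O(s^\beta)=f_{\theta^*}(x,\hat V_i)+O(s^\beta+\rho).$$

Hence $E\Lambda_j(\theta^*)\le C(s^\beta+\epsilon)$.

Let $\hat\theta$ be the minimizer, and put $\ell(v)=\int|f_{\hat\theta}-f_{\theta^*}|(u,v)\,du$. The choice $g=\operatorname{sign}(f_{\hat\theta}-f_{\theta^*})$ gives

$$\frac1n\sum_i\ell(\hat V_i)\le\Lambda_j(\hat\theta)+\Lambda_j(\theta^*)\le2\Lambda_j(\theta^*).$$

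Since $\ell$ is Lipschitz, replacing $\hat V_i$ by $\pi V_i$ costs $C\rho$. Replacing the resulting average by $\int_Q\ell$ costs $Cs^\beta$ in expectation, by the maximal inequality over all pairs in $\mathcal N^p$ and all symmetries of $Q$. With $\hat f=f_{\hat\theta}$, we obtain

$$E\|\hat f-f\|_{L^1}\le C(s^\beta+\epsilon)\le C\big(s^\beta+\sqrt{\ln n/d}\big).$$

The $L^1$ distance between product densities is at most the sum of the distances between their components. This proves the bound for $\hat c_{\mathcal T}$.

To recover the individual links, drop $j$ and $\pi$ from the notation. Let $f^{(k)}$ be the product of the first $k$ terms of $f$ in (2). It is obtained from $f$ by integrating out $v_{k+1},\dots,v_p$. Hence the $L^1$ norms of $\hat f^{(k)}-f^{(k)}$ and $\hat F^{<k}-F^{<k}$ are at most $\|\hat f-f\|_{L^1}$. A change of variable gives

$$\|\hat c_k-c_k\|_{L^1}=\iint\big|\hat f^{(k)}-\hat f^{(k-1)}c_k(\hat F^{<k},v_k)\big|\,du\,dv .$$

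Compare both terms with $f^{(k)}=f^{(k-1)}c_k(F^{<k},v_k)$. Since $c_k$ is bounded and Lipschitz, the integral is at most $C\|\hat f-f\|_{L^1}$.

**Lower bound.** Fix the other variables, and give the target independence links in all layers but the first. Take an even $N\ge4$ of order $n^{1/(2\beta+2)}$, and a non-zero smooth function $g$ supported in $(0,1)$ with integral zero. For binary arrays $\omega$, let

$$c_\omega(u,t)=1+\gamma N^{-\beta}\sum_{0\le l<N}\ \sum_{0\le m<N/2}\omega_{lm}\,g(Nu-l)\,g(Nt-m).$$

For small $\gamma>0$ these densities belong to $\mathcal C$. The Varshamov–Gilbert lemma provides $e^{N^2/C}$ of them at mutual $L^1$ distance at least $\gamma N^{-\beta}/C$. Permutations and reflections cannot reduce these distances, because the perturbations lie in a single layer and in $t<1/2$. The Kullback–Leibler divergences between the samples, factors included, are at most $Cn\gamma^2N^{-2\beta}\le C\gamma^2N^2$. For small $\gamma$, Fano's method (Tsybakov, 2009, Theorem 2.5) gives the claim. $\square$

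### 5.4 Proofs of Proposition 3.1 and Theorem 3.1

**Proof of Proposition 3.1.** The Frank copula satisfies

$$\frac{h^t(u)}{1-h^t(u)}=e^{-\theta t}\,\frac{1-e^{-\theta u}}{e^{-\theta u}-e^{-\theta}}.\tag{14}$$

Its density is positive and analytic in $(u,t,\theta)\in[0,1]^2\times\mathbb R$, with independence at $\theta=0$. This gives (a).

For (b), let $F_\theta$ denote (1) for the parameter vector $\theta$. Consider the compact set of triples $(v,w,x)$ with $|x|=1$ and $v-w=|v-w|x$. For each triple, the squared $L^2$ norm of

$$\int_0^1F_\theta'(w+y(v-w))\,x\,dy$$

is analytic in $\theta$. It is positive at $\theta=e_k$ whenever $x_k\ne0$, because $\partial_th=-\theta h(1-h)$ by (14). It is therefore positive almost everywhere, and its mean under the limiting law is positive. By continuity and compactness, these means are bounded below and the empirical means converge to them uniformly. This proves (4).

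For (c), let $k<l$. The squared $L^2$ norm of $A_l(1)A_k(1)-A_k(1)A_l(1)$ for one variable is also analytic in $\theta$. It suffices to show that it is positive when only $\theta_k$ and $\theta_l$ are non-zero. In that case, the two maps are simultaneously conjugate to $h_k^1\circ(h_k^0)^{-1}$ and $g=(h_l^0)^{-1}\circ h_l^1$.

By (14), the first map multiplies odds by $e^{-\theta_k}\ne1$. If $g$ commuted with it, iteration towards zero and differentiability at zero would show that $g$ also multiplies odds by a constant. As $g$ is not the identity, it would be a Möbius map with a finite pole. However, (14) shows that $e^{-\theta_lg(u)}$ is a rational function of $e^{-\theta_lu}$, so it has no essential singularity in $\mathbb C$. This is a contradiction. $\square$

**Proof of Theorem 3.1.** For a bivariate family, put $a_\theta(u,t)=\partial_th^t(u)/\partial_uh^t(u)$. Each of the four families is analytic in $(u,t,\theta)$ on a connected open set. Each has the independence copula as a limit, with locally uniform convergence of $h$ and its first derivatives. We first check one more property.

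(N) *For $t\ne t'$, the functions $(u,\theta)\mapsto a_\theta(u,t)$ and $(u,\theta)\mapsto a_\theta(u,t')$ are linearly independent.*

For the Gumbel family, fix $\theta>1$ and let $\varphi(u)=(-\ln u)^\theta$, $x=\varphi(u)$ and $y=\varphi(t)$. Then

$$a_\theta(u,t)=\frac{\varphi'(t)}{\varphi'(u)}\Big\{1-\frac{q(x+y)}{q(y)}\Big\},\qquad q(z)=\frac{\theta z}{\theta-1+z^{1/\theta}}.$$

A linear relation takes the form $\alpha\{q(x+y)-q(y)\}=\alpha'\{q(x+y')-q(y')\}$ with $y<y'$. It extends analytically to $x>-y$. Since $q''$ is unbounded at zero, $\alpha=0$, and then $\alpha'=0$. Property (N) passes to the reflected family, and to BB1, which has the Gumbel family as a limit.

For Student's $t$ with parameters $(\varrho,\nu)$, let $x$ and $y$ be the $t_\nu$ quantiles of $u$ and $t$. Then

$$a_\theta(u,t)=-\frac{dy/dt}{dx/du}\cdot\frac{\varrho\nu+xy}{\nu+y^2},$$

and (N) follows by taking $\varrho\ne0$.

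*Generic linear independence.* Let $\omega_k(v)$ be the vector of functions with components

$$\frac{\partial_{v_k}F_j(v)}{\partial_uF_j(v)}=\frac{a_{\theta_{jk}}(F_j^{<k}(v),v_k)}{\partial_uF_j^{<k}(v)}.$$

It depends only on $v_1,\dots,v_k$. Consider a relation

$$\sum_k\alpha_k\omega_k(v)=\sum_k\alpha_k'\omega_k(v').\tag{15}$$

Call $z=(v,v',\alpha,\alpha')$ *trivial* if, for each $k$, either $\alpha_k=\alpha'_k=0$, or $v_k=v_k'$ and $\alpha_k=\alpha_k'$. The non-trivial $z$ form an open subset of $\mathbb R^{4p}$.

For a single variable, let $G(z,y)$ be the difference between the two sides of (15), where $y$ collects $u$ and that variable's parameters. If $G(z,\cdot)$ vanishes identically, let all layers except the $k$-th tend to independence. This gives $\alpha_ka_\theta(u,v_k)=\alpha_k'a_\theta(u,v_k')$ for all $(u,\theta)$, so $z$ is trivial by (N).

For non-trivial $z$, analyticity therefore shows that every zero of $G$ belongs to one of the countably many sets $\{\partial_y^mG=0,\ \nabla_y\partial_y^mG\ne0\}$. Thus the points $(z,y_1,\dots,y_d)$ with $z$ non-trivial and all $G(z,y_j)=0$ lie in countably many manifolds of codimension $d$. Since $d>4p$, their projection to $(y_1,\dots,y_d)$ is a null set. By Fubini's theorem, for almost all parameters (15) has only trivial solutions.

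Fix such parameters, and let $\Omega(v)$ be the span of the $\omega_k(v)$. Then

$$\dim\Omega(v)=p,\qquad\dim\big(\Omega(v)\cap\Omega(v')\big)\le\#\{k:v_k=v_k'\}.\tag{16}$$

*Rotations are triangular.* Let $\psi$ be a rotation and $\chi=\psi^{-1}$, so that $\tilde F=F\circ\chi$ again has the form (1). By the chain rule, the vectors $\tilde\omega_k(w)$ form a basis of $\Omega(\chi(w))$. The first $k$ of them depend only on $w_1,\dots,w_k$. By (16), if $w$ and $w'$ share their first $k$ coordinates, then $\chi(w)$ and $\chi(w')$ share at least $k$ coordinates.

Put $E_k=\operatorname{span}(e_{k+1},\dots,e_p)$. Differentiating, we find that the subspace $\chi'(w)E_k$ lies in the finite union of the coordinate subspaces of dimension $p-k$. It therefore equals one of them, and by continuity the same one for all $w$. These subspaces are nested. After a permutation of the coordinates, $\chi_k$ thus depends only on $w_1,\dots,w_k$, and $\partial_k\chi_k$ has constant sign.

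Finally, suppose inductively that $\chi_l(w)$ is $w_l$ or $1-w_l$ for all $l<k$. Since $\chi$ preserves the uniform law, the monotone map $w_k\mapsto\chi_k(w)$ does so for almost every value of the earlier coordinates. By continuity, $\chi_k(w)$ is $w_k$ everywhere or $1-w_k$ everywhere. $\square$
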